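\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}

\title{Information Flows without an Order of Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A system of information flows, one for each agent, is playable if every profile of contingent plans is consistent with exactly one final record. The flows of a gradual mechanism (Chew and Wang, 2022a) are playable, but a playable system need not admit any order of moves. We ask what requiring such an order costs a designer who wants truth-telling to be obviously dominant. With $n\geq 2$ agents, finite type spaces, independent private types, and non-negative utilities, playable flows yield at most $n/2$ times the expected welfare of the best obviously strategy-proof mechanism. This factor is tight for every $n$. In house allocation with unrestricted strict preferences and no outside options, an efficient, strategy-proof, and non-bossy rule can be made obvious by playable flows if and only if none of its residual rules has four or more controllers or has three brokers. Top trading cycles thus becomes obvious with three traders, but not with four. Nothing is gained with two agents, or for onto voting rules on the single-peaked domain of a finite line.
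\end{abstract}

\newpage

\section{Introduction}

Obvious strategy-proofness (OSP) asks that, whenever an agent makes a decision, the worst outcome of telling the truth be at least as good as the best outcome of deviating (Li, 2017). The requirement excludes many strategy-proof rules, among them top trading cycles with three traders (Li, 2017), median voting (Bade and Gonczarowski, 2017), and deferred acceptance with general priorities (Ashlagi and Gonczarowski, 2018). The usual argument is that somebody has to move first, and that no agent can safely be given the first question.

The comparison that an agent makes, however, involves only what she has been told and what she has said. Chew and Wang (2022a) call this her information flow. They characterize behavioral equivalence of gradual mechanisms in terms of these flows, and they rebuild a canonical mechanism, including its order of moves, from the flows alone. Their construction starts with flows that are known to come from a mechanism. In this paper, we let the designer choose the flows directly and ask what she loses by insisting that they come from a mechanism at all.

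Flows chosen separately for different agents may contradict each other. We require only that the following procedure be well defined.

\begin{quote}
Each agent receives a booklet. A page of the booklet carries a message about the other agents and a form on which she narrows down her own type. Her answer and the next message determine her next page. She fills in the booklet page by page, knowing that an answer counts only if the message on its page is true. The administrator then looks for one sequence of pages in each booklet such that the answers on these pages verify all the messages on these pages. However the booklets are filled in, she must find exactly one solution, and its answers must determine the outcome.
\end{quote}

We call such flows playable. Unique solvability is due to Witsenhausen (1971), and the name playability to Heymann, De Lara, and Chancelier (2022). Witsenhausen showed by a three-agent example that it does not imply an order of moves. The same example is the starting point of the physics literature on classical processes without causal order (Baumeler and Wolf, 2016; Dourdent et al., 2025). That literature measures the advantage of such processes in guessing games without incentive constraints (Baumeler, Gilani, and Rashid, 2022). To our knowledge, their consequences for obvious dominance have not been studied.

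Our first result determines the worst-case welfare cost of an order of moves. For $n$ agents with finite, independent private types and non-negative utilities, the supremum of the ratio between the welfare of obvious playable flows and that of the best OSP mechanism is exactly $n/2$. The upper bound holds because any two agents can be put in order once the types of the others are fixed. The lower bound uses an environment with externalities and no transfers, built so that the orders for different pairs of agents cannot be reconciled.

Our second result concerns house allocation with unrestricted strict preferences and no outside options. The efficient, strategy-proof, and non-bossy rules are trading cycles among owners and brokers (Pycia and \"Unver, 2017; Bade, 2020). OSP allows at most two owners at a time and no broker (Mandal and Roy, 2022; see also Bade and Gonczarowski, 2017, and Troyan, 2019). We show that playable flows allow up to three controllers at a time, one of whom may be a broker, and nothing more. Li's impossibility for three traders is therefore caused by the order of moves, whereas for four or more traders playability alone suffices to produce it.

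Other ways of going beyond OSP keep the game form and allow the agent some reasoning by cases (Zhang and Levin, 2017; Chew and Wang, 2022b; Miyashita, Nakamura, and Okamoto, 2026). We keep Li's comparison and relax the game form. Menu descriptions (Gonczarowski, Heffetz, and Thomas, 2023) are close in spirit, since they present a rule to each agent as though she moved last. They do not require the presentations to be jointly playable, and they exist for every strategy-proof rule.

\section{Playability of Information Flows}

The set of agents is $N=\{1,\ldots,n\}$, with $n\geq 2$. Agent $i$ has a finite type space $\Theta_i$ and utility $u_i(x,\theta_i)$ from an outcome $x\in X$. A \emph{rule} is a function $f:\Theta\to X$, where $\Theta=\prod_i\Theta_i$. A \emph{box} is a non-empty set $B=\prod_i B_i\subseteq\Theta$.

We take the properties in Proposition 2 of Chew and Wang (2022a) as the basis of our definition of a flow.

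\begin{definition}\label{def:flow}
An \textbf{information flow} for agent $i$ is a finite rooted forest. Each node $h$ carries non-empty sets $P(h)\subseteq\Theta_i$ and $R(h)\subseteq\Theta_{-i}$, the information provided and received, such that:
\begin{enumerate}
\item The roots have $P(h)=\Theta_i$, and their sets $R(h)$ partition $\Theta_{-i}$.
\item Each non-terminal node $h$ has a \textbf{form} $A(h)$, which is a partition of $P(h)$ into one or more categories. Every immediate successor $h'$ has $P(h')\in A(h)$. For each $a\in A(h)$, the sets $R(h')$ of the immediate successors with $P(h')=a$ partition $R(h)$.
\end{enumerate}
\end{definition}

The nodes with $\theta\in P(h)\times R(h)$ form a path from a root to a terminal node, the \emph{path of $\theta$}. In particular, the terminal nodes partition $\Theta$. A \emph{plan} selects a category at every non-terminal node. A terminal node is \emph{consistent} with a plan if every step $h\to h'$ on the way to it has $P(h')$ equal to the category selected at $h$. A plan need not be truthful for any single type.

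\begin{definition}
A \textbf{system} for $f$ consists of one information flow for each agent, such that the terminal nodes of all the flows give the same partition of $\Theta$ and $f$ is constant on each of its members. These members are called \textbf{records}. The system is \textbf{playable} if, for every profile of plans, exactly one record is consistent with all of them.
\end{definition}

A gradual mechanism is a finite game form with perfect recall in which every move consists of choosing a category from a partition of the mover's remaining types. It induces a system whose nodes are the information sets and the terminal histories. This system is playable, because plans are strategies and a strategy profile leads to one terminal history.

The following market has a playable system that no gradual mechanism induces. Three agents sit on a circle, with indices taken modulo 3. Agent $i$ owns house $\omega_i$ and ranks it last. Her type is $+$ if she ranks $\omega_{i+1}$ first and $-$ if she ranks $\omega_{i-1}$ first. Top trading cycles is constant on each of the five boxes
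\[
(+,+,+),\quad (-,-,-),\quad (+,-,*),\quad (*,+,-),\quad (-,*,+),
\]
where $*$ stands for either type. Take these as the records. Tell each agent whether the other two want to swap with each other. If they do, ask her nothing. Otherwise, ask for her type. A plan amounts to naming a type, and the five boxes partition $\Theta$, so the system is playable. Yet nobody can be asked first, since every question follows an informative message.\footnote{Writing $1$ for $+$ and $0$ for $-$, the message to agent $i$ is $\theta_{i+1}(1-\theta_{i+2})$. This is the information structure in Witsenhausen's example, known in physics as the Lugano process.}

\section{Obvious Dominance in Playable Flows}

Say that agent $i$ \emph{separates} $\theta$ and $\theta'$ if their paths in her flow share a node whose form puts $\theta_i$ and $\theta_i'$ in different categories. At that node she also separates $(\theta_i,\eta)$ and $(\theta_i',\eta')$ for all $\eta,\eta'\in\{\theta_{-i},\theta'_{-i}\}$.

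\begin{definition}
A system for $f$ is \textbf{obvious} if, whenever an agent $i$ separates $\theta$ and $\theta'$,
\begin{equation}\label{eq:obvious}
u_i(f(\theta),\theta_i)\geq u_i(f(\theta'),\theta_i).
\end{equation}
A rule is \textbf{flow-OSP} if it has an obvious playable system.
\end{definition}

In a gradual mechanism, condition \eqref{eq:obvious} says that truth-telling is obviously dominant. By the revelation principle for obvious dominance (Li, 2017; Bade and Gonczarowski, 2017; Mackenzie, 2020), a rule is OSP exactly when some gradual mechanism induces an obvious system for it. Every OSP rule is therefore flow-OSP.

We use a standard test for OSP. A \emph{safe question} on a box $B$ is a partition of some $B_i$ into at least two parts such that \eqref{eq:obvious} holds for all $\theta,\theta'\in B$ with $\theta_i$ and $\theta_i'$ in different parts. If successive safe questions divide $\Theta$ into boxes on which $f$ is constant, then asking them in public shows that $f$ is OSP. Conversely, an OSP rule has a safe question on every box $B$ on which it is not constant. To find one, take the last history of the mechanism that is reached by all profiles in $B$, and restrict to $B$ a form that divides them.

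In the three-agent market, an agent who is asked for her type receives the house she names, so the system is obvious. There is no safe question on $\Theta$: a truthful agent may be left with her own house, while a lie may bring her second choice. This is Li's argument that top trading cycles is not OSP.

Without playability, obviousness reduces to strategy-proofness. If $f$ is strategy-proof, tell each agent $\theta_{-i}$ and then ask for $\theta_i$. Conversely, two profiles that differ only in the type of $i$ either share a record or are separated by $i$, so every rule with an obvious system is strategy-proof. The restrictions that we derive from playability all come from the next observation.\footnote{Similar exclusivity conditions are familiar for processes without causal order, as is the fact that two parties who act once can always be ordered; see Baumeler and Wolf (2016) and Dourdent et al.\ (2025). Proposition \ref{prop:two} adapts that fact to repeated questions and obvious dominance.}

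\begin{proposition}\label{prop:sep}
In a playable system, any two profiles in different records are separated by some agent.
\end{proposition}

\begin{proof}
If $i$ does not separate $\theta$ and $\theta'$, she has a plan that selects the category of $\theta_i$ along the path of $\theta$ and the category of $\theta_i'$ along the path of $\theta'$. If nobody separates them, both records are consistent with one profile of plans, so the records coincide.
\end{proof}

It follows that no coalition can make all its members strictly better off by misreporting to a flow-OSP rule, since one of them separates the true profile from the reported one. Li's result that OSP implies weak group strategy-proofness thus does not need an order of moves.

There are two settings in which the order costs nothing.

\begin{proposition}\label{prop:two}
Let $f$ be flow-OSP. For any two agents $i,j$ and any fixed types $\theta^*_{-ij}$ of the others, the rule $g(\theta)=f(\theta_i,\theta_j,\theta^*_{-ij})$ is OSP. In particular, flow-OSP and OSP coincide when $n=2$.
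\end{proposition}

\begin{proof}
Let the two agents be $1$ and $2$, and fix an obvious playable system for $f$. It suffices to find a safe question on every box $B$ such that $B_k=\{\theta_k^*\}$ for $k>2$ and $f$ is not constant on $B$.

For $i\in\{1,2\}$ and $\theta\in B$, let $m_i(\theta)$ be the first node on the path of $\theta$ in the flow of $i$ that is terminal or has no category containing all of $B_i$. Before this node, all types in $B_i$ give the same answers. Hence $m_1$ depends only on $\theta_2$, and $m_2$ depends only on $\theta_1$.

Any $\theta,\theta'\in B$ satisfy $m_i(\theta)=m_i(\theta')$ for some $i\in\{1,2\}$. This is clear if they share a record. Otherwise, by Proposition \ref{prop:sep}, some $i\in\{1,2\}$ separates them at a node $h$. Their paths agree up to $h$ and no category at $h$ contains $B_i$, which gives the equality.

If neither $m_1$ nor $m_2$ were constant, we could choose $\theta_2,\theta_2'$ with different values of $m_1$ and $\theta_1,\theta_1'$ with different values of $m_2$, a contradiction. So some $m_i$ has a constant value $h$, and $B\subseteq P(h)\times R(h)$. The node $h$ is not terminal because $f$ is not constant on $B$. Its form, restricted to $B_i$, is a safe question.
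\end{proof}

\begin{proposition}\label{prop:voting}
Let $X$ be a finite line, and let each $\Theta_i$ consist of all strict single-peaked rankings of $X$. An onto rule is flow-OSP if and only if it is OSP.
\end{proposition}

The proof is in Appendix A.

\section{The Cost of an Order of Moves}

\subsection{Welfare}

Given a distribution of types, write $W(f)=\mathbb{E}\sum_i u_i(f(\theta),\theta_i)$. Proposition \ref{prop:two} lets an OSP mechanism reproduce what playable flows deliver to any two agents. Our first main result says that, in the worst case, no OSP mechanism does better.

\begin{theorem}\label{thm:welfare}
Fix $n\geq 2$.
\begin{enumerate}
\item If types are independent and utilities are non-negative, then for every flow-OSP rule $f$ there is an OSP rule $g$ with $W(g)\geq \frac{2}{n}W(f)$.
\item For every $\delta>0$, there are a finite environment with independent, identically distributed types and non-negative utilities, and a flow-OSP rule $f$ with $W(f)>0$, such that every OSP rule $g:\Theta\to X$ has $W(g)\leq\left(\frac{2}{n}+\delta\right)W(f)$.
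\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $i,j$ be the two agents with the highest expected utilities under $f$. Together they receive at least $\frac2nW(f)$. By independence, their joint expected utility is an average, over $\theta^*_{-ij}$, of their joint expected utility under the rules in Proposition \ref{prop:two}. One of these OSP rules gives them at least the average, and the other agents receive at least zero.

For the second part, we let agents request dates on clocks that cannot be synchronized.

\emph{The environment.} Fix an odd integer $L\geq3$ and $q\in(0,1)$. Give the pairs $i<j$ distinct integers $r_{ij}\geq2$, and define the offsets
\[
d_{ij}=\tfrac12L^{r_{ij}},\qquad d_{ji}=-d_{ij},\qquad d_{ii}=0 .
\]
Let $K$ be an integer larger than every offset, and let $\Theta_i=\{1,\ldots,K,\infty\}$. Types are independent. Each finite type has probability $q/K$, and $\infty$ has probability $1-q$.

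An agent $i$ of finite type $t$ submits the \emph{request} $(i,t)$, while type $\infty$ submits none. On the clock of agent $j$, this request has the date $\tau_j(i,t)=t+d_{ji}$. For $i\neq j$, say that $(i,t)$ \emph{precedes} $(j,s)$ if $\tau_j(i,t)<s$, or equivalently $t<\tau_i(j,s)$. Since $d_{ij}$ is not an integer, exactly one of the two requests precedes the other. Precedence among three requests may be cyclic.

An outcome is either a request, which is granted, or a set $S\subseteq N$, meaning that nothing is granted and the members of $S$ are in dispute. A finite type cares only about her request:
\[
u_i(x,t)=1 \text{ if } x=(i,t),\qquad u_i(x,t)=0\text{ otherwise.}
\]
Type $\infty$ mildly prefers late dates and dislikes being in dispute. For a request $e$, let $u_i(e,\infty)\in(0,q^2)$ be a strictly increasing function of $\tau_i(e)$. Let $u_i(S,\infty)$ be $0$ if $i\in S$ and $q^2$ otherwise.

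\emph{The rule.} If one submitted request precedes all the other submitted requests, $f$ grants it. Otherwise, $f$ selects the set of agents who submitted requests. Appendix B shows that $f$ is flow-OSP. A lone request is always granted, so
\begin{equation}\label{eq:Wf}
W(f)\geq nq(1-q)^{n-1}.
\end{equation}

\emph{An OSP rule must avoid cycles.} Let $g$ be OSP. Let $T_i$ be the set of dates $t$ such that $g$ grants $(i,t)$ when it is the only request. We claim that three requests $(i,t_i),(j,t_j),(k,t_k)$ of distinct agents, with dates in $T_i,T_j,T_k$ respectively, cannot form a precedence cycle.

Suppose they do. Consider the box on which each of these agents has either her stated date or $\infty$, and everybody else has $\infty$. The rule $g$ is not constant there, so one of the three, say $i$, has a safe question. Let $e$ be the request in the cycle that precedes $(i,t_i)$. Answering $\infty$ may lead to $e$, and answering $t_i$ may lead to $(i,t_i)$. Since $\tau_i(e)<t_i=\tau_i(i,t_i)$, type $\infty$ strictly prefers the latter. The question is not safe, which proves the claim.

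\emph{Few dates are shared by three agents.} Take any three agents and label them $i,j,k$ so that $D=d_{ki}$ is the largest offset among them. Then $L\leq D\leq K$ and $|d_{ji}|,|d_{kj}|\leq D/L$. The set $T=T_i\cap T_j\cap T_k$ contains no $x,y,z$ with
\[
y-x>D/L,\qquad z-y>D/L,\qquad z-x<D,
\]
for then $(i,x)$ would precede $(j,y)$, which would precede $(k,z)$, which would precede $(i,x)$.

Now consider a block of $\lceil D\rceil$ consecutive integers, whose diameter is less than $D$. Let $x$ be the first member of $T$ in the block and $y$ the first member beyond $x+D/L$, when these exist. No member of $T$ in the block lies beyond $y+D/L$. Thus two intervals of length $D/L$ cover $T$ within the block, which therefore contains at most $2(D/L+1)\leq4D/L$ members of $T$. At most $K/D+1\leq 2K/D$ blocks cover all dates. Hence $|T|\leq8K/L$.

Let $m_t$ be the number of sets $T_i$ containing $t$. Since $m\leq2+\binom m3$ for every integer $m\geq0$,
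\[
\sum_i|T_i|=\sum_{t=1}^K m_t\leq 2K+\sum_{i<j<k}|T_i\cap T_j\cap T_k|\leq K\left(2+\frac8L\binom n3\right).
\]

\emph{Comparing welfare.} Each profile with a lone request has probability at most $q/K$. Profiles with several requests have total probability at most $\binom n2q^2$, and the finite types never receive more than $1$ in total. The types $\infty$ receive at most $nq^2$ in total. Therefore
\[
W(g)\leq q\left(2+\frac8L\binom n3\right)+\left(\binom n2+n\right)q^2 .
\]
Divide by \eqref{eq:Wf}, and take $L$ large and $q$ small.
\end{proof}

The bound in the second part also applies to lotteries over OSP rules, since $W$ is linear. In this environment no rule has welfare above $nq+nq^2$. Playable flows thus come arbitrarily close to the first best, while OSP mechanisms obtain only about $2/n$ of it.

\subsection{House Allocation}

Let there be finitely many houses, at least as many as agents. An outcome assigns a distinct house to each agent. An agent cares only about her own house, and her types are all the strict rankings of the houses. A rule is \emph{non-bossy} if an agent cannot change the outcome without changing her own house. Following Bade (2020), call a rule \emph{good} if it is Pareto efficient, strategy-proof, and non-bossy.

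A good rule is \emph{monotonic}: its outcome is unchanged if the rankings change so that no house overtakes an agent's assigned house. To see this, change the rankings one at a time and apply strategy-proofness and non-bossiness.

Let $\mu$ be a partial assignment that leaves some agent unassigned. Given rankings of the remaining houses by the remaining agents, extend them to a full profile as follows. Each assigned agent ranks her $\mu$-house first, and each remaining agent ranks the assigned houses last. Efficiency forces the outcome to contain $\mu$. Otherwise we could give the assigned agents their $\mu$-houses and move any remaining agents so displaced to vacant remaining houses, which would be a Pareto improvement.

The rest of this outcome defines the \emph{residual rule} $f^\mu$, with $f^\varnothing=f$. By monotonicity it does not depend on the extension, and it inherits the three properties of a good rule. Monotonicity also gives
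\begin{equation}\label{eq:residual}
\mu\subseteq f(\theta)\quad\Longrightarrow\quad f(\theta)=\mu\cup f^\mu(\theta),
\end{equation}
where $f^\mu$ is applied to the restriction of $\theta$ to the remaining agents and houses.

We need the following part of the characterization of good rules.\footnote{Case (A) describes the first step of the trading cycles algorithm. It applies to every cycle: if the agents outside a given cycle move its houses to the top, it becomes the only cycle, and undoing the move changes nothing by monotonicity. Case (B) is the three-broker rule on a subdomain. When the agents disagree there, two of them rank the third agent's brokered house first, and the rule lets the third decide. Long and Velez (2021) give a short description of both cases.}

\begin{fact}[Pycia and \"Unver, 2017; Bade, 2020]
For every good rule, each house can be given a \textbf{controller}, who is either its \textbf{owner} or its \textbf{broker}, so that one of the following holds.
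\begin{enumerate}
\item[(A)] Some house is owned, at most one house is brokered, and a broker controls no other house. Let each house point to its controller, each owner to her favorite house, and the broker to her favorite owned house. At every profile, each agent on a cycle receives the house to which she points.
\item[(B)] There are three agents and three houses, and each agent brokers one house. When each ranks her brokered house last, the rule chooses by majority between the two assignments that give nobody her brokered house.
\end{enumerate}
\end{fact}

Fix such control rights for every residual rule. The next theorem holds for any choice of them.

\begin{theorem}\label{thm:houses}
For a good rule $f$, the following are equivalent.
\begin{enumerate}
\item The rule $f$ is flow-OSP.
\item Whenever $f(\theta)\neq f(\theta')$, some agent $i$ is pivotal between the two profiles, meaning that $f(\theta_i',\theta_{-i})\neq f(\theta)$ or $f(\theta_i,\theta'_{-i})\neq f(\theta')$.
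\item No residual rule of $f$ has four or more controllers, and none has three brokers.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Suppose that $x=f(\theta)$ differs from $y=f(\theta')$ and that nobody is pivotal. For each agent $j$ with $x_j=y_j$, replace both $\theta_j$ and $\theta_j'$ by a single ranking with this house on top. By monotonicity, the outcomes are still $x$ and $y$, and still nobody is pivotal.

By Proposition \ref{prop:sep}, some agent $i$ separates the new profiles. Her two types differ, so $x_i\neq y_i$. She also separates $(\theta_i,\theta'_{-i})$ and $(\theta_i',\theta_{-i})$, whose outcomes are $y$ and $x$. Applying \eqref{eq:obvious} to both pairs makes type $\theta_i$ indifferent between $x_i$ and $y_i$, a contradiction.

$2\Rightarrow3$. The second condition passes to residual rules, by extending every ranking in a fixed way. It fails in case (B), since nobody is pivotal between the two unanimous votes.

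Suppose that a residual rule in case (A) has distinct agents $1,2,3,4$ controlling houses $\omega_1,\omega_2,\omega_3,\omega_4$ respectively. Give all other agents the same rankings in $\theta$ and $\theta'$, and let the first two choices of these four agents be
\[
\begin{array}{c|cccc}
 &1&2&3&4\\ \hline
\theta &\omega_2,\omega_4&\omega_1,\omega_3&\omega_4,\omega_2&\omega_3,\omega_1\\
\theta'&\omega_4,\omega_2&\omega_3,\omega_1&\omega_2,\omega_4&\omega_1,\omega_3
\end{array}
\]
Each of the four points to her first choice, even if she is the broker. The pairs $\{1,2\}$ and $\{3,4\}$ swap at $\theta$, and the pairs $\{1,4\}$ and $\{2,3\}$ swap at $\theta'$.

Start from either profile and switch one of the four agents to her other type. The pair that does not contain her still swaps, and this removes her new first choice. By strategy-proofness she receives her new second choice, which is the house she had before. By non-bossiness the outcome is unchanged. So nobody is pivotal, and the second condition fails.

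$3\Rightarrow1$. The administrator first lets each owner take a house of her own. If all decline, every controller points to the house of another controller. As there are at most three controllers, there is exactly one cycle. Each controller is told whether the others form a cycle without her, and is asked where she points only if they do not. She then receives the house she names. Appendix C builds a system by repeating these steps and verifies that it is obvious and playable.
\end{proof}

In Gale's top trading cycles (Shapley and Scarf, 1974), each of the $n$ agents owns one of the $n$ houses. By Theorem \ref{thm:houses}, it is flow-OSP on the full domain of strict preferences exactly when $n\leq3$. The theorem also shows that within this class of rules a failure of flow-OSP is always witnessed by two profiles between which nobody is pivotal.

\section{Future Work}

A playable system is run by collecting contingent plans. Truth-telling is obvious on each page of the booklet, but it need not be obviously dominant in the static game of handing in whole booklets. Whether people reason about a page as they would about a decision that has actually been reached is an empirical question. The three-agent market offers a small test.

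The environment behind the factor $n/2$ has externalities and large type spaces. We do not know the cost of an order of moves in auctions without externalities. It also remains to classify efficient flow-OSP rules that are bossy, and to determine the priorities under which deferred acceptance is flow-OSP.

\singlespacing
\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Ashlagi, I. and Y. A. Gonczarowski (2018). Stable Matching Mechanisms Are Not Obviously Strategy-Proof. \emph{Journal of Economic Theory} 177, 405--425.
\item Bade, S. (2020). Random Serial Dictatorship: The One and Only. \emph{Mathematics of Operations Research} 45, 353--368, and its online supplement.
\item Bade, S. and Y. A. Gonczarowski (2017). Gibbard-Satterthwaite Success Stories and Obvious Strategyproofness. arXiv:1610.04873.
\item Barber\`a, S., F. Gul, and E. Stacchetti (1993). Generalized Median Voter Schemes and Committees. \emph{Journal of Economic Theory} 61, 262--289.
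\item Baumeler, \"A., A. S. Gilani, and J. Rashid (2022). Unlimited Non-causal Correlations and Their Relation to Non-locality. arXiv:2104.06234.
\item Baumeler, \"A. and S. Wolf (2016). The Space of Logically Consistent Classical Processes without Causal Order. \emph{New Journal of Physics} 18, 013036.
\item Chew, S. H. and W. Wang (2022a). Information Design of Dynamic Mechanisms. arXiv preprint, May 2022.
\item Chew, S. H. and W. Wang (2022b). Generalizing Obvious Dominance Using the Sure-thing Principle. Working Paper.
\item Dourdent, H., K. Simonov, A. Leitherer, E.-C. Boghiu, R. Kunjwal, S. Halder, R. Augusiak, and A. Ac\'in (2025). Paradox-free Classical Non-causality and Unambiguous Non-locality without Entanglement Are Equivalent. arXiv:2512.23599.
\item Gonczarowski, Y. A., O. Heffetz, and C. Thomas (2023). Strategyproofness-Exposing Mechanism Descriptions. \emph{ACM Conference on Economics and Computation}.
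\item Heymann, B., M. De Lara, and J.-P. Chancelier (2022). Kuhn's Equivalence Theorem for Games in Product Form. arXiv:2104.05249.
\item Kothari, R., D. Racicot-Desloges, and M. Santha (2015). Separating Decision Tree Complexity from Subcube Partition Complexity. \emph{APPROX/RANDOM}.
\item Li, S. (2017). Obviously Strategy-Proof Mechanisms. \emph{American Economic Review} 107, 3257--3287.
\item Long, X. and R. A. Velez (2021). Balanced House Allocation. arXiv:2109.01992.
\item Mackenzie, A. (2020). A Revelation Principle for Obviously Strategy-proof Implementation. \emph{Games and Economic Behavior} 124, 512--533.
\item Mandal, P. and S. Roy (2022). Obviously Strategy-proof Implementation of Assignment Rules: A New Characterization. \emph{International Economic Review} 63, 261--290.
\item Miyashita, M., Y. Nakamura, and N. Okamoto (2026). Contingent Reasoning and the Design of Simple Auctions. arXiv:2612.30863.
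\item Moulin, H. (1980). On Strategy-proofness and Single Peakedness. \emph{Public Choice} 35, 437--455.
\item Pycia, M. and M. U. \"Unver (2017). Incentive Compatible Allocation and Exchange of Discrete Resources. \emph{Theoretical Economics} 12, 287--329.
\item Shapley, L. and H. Scarf (1974). On Cores and Indivisibility. \emph{Journal of Mathematical Economics} 1, 23--37.
\item Troyan, P. (2019). Obviously Strategy-proof Implementation of Top Trading Cycles. \emph{International Economic Review} 60, 1249--1261.
\item Witsenhausen, H. S. (1971). On Information Structures, Feedback and Causality. \emph{SIAM Journal on Control} 9, 149--160.
\item Zhang, L. and D. Levin (2017). Partition Obvious Preference and Mechanism Design: Theory and Experiment. Working Paper.
\end{list}

\newpage
\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\onehalfspacing

\section{Single-peaked Voting}

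We prove Proposition \ref{prop:voting}. Let $f$ be onto and flow-OSP. It is strategy-proof, so it is a generalized median voter scheme (Moulin, 1980; Barber\`a, Gul, and Stacchetti, 1993). In particular, it depends only on the profile $p$ of peaks, and for each $i$ there are non-decreasing functions $\alpha_i\leq\beta_i$ such that
\[
f(p)=\operatorname{median}\{\alpha_i(p_{-i}),\,p_i,\,\beta_i(p_{-i})\}.
\]
Consider a box in which each $B_j$ consists of all types with peaks in an interval $[l_j,r_j]$, and on which $f$ is not constant. It suffices to divide it by a safe question into boxes of the same kind.

Since $f$ is non-decreasing, $a=f(l)$ is smaller than $b=f(r)$. Choose profiles $\theta$ and $\theta'$ with peaks $l$ and $r$. By Proposition \ref{prop:sep}, some agent $i$ separates them. Put $c=f(l_i,r_{-i})$ and $d=f(r_i,l_{-i})$, both of which lie in $[a,b]$. By \eqref{eq:obvious}, type $\theta_i$ weakly prefers each of $a,c$ to each of $b,d$, and type $\theta_i'$ weakly prefers each of $b,d$ to each of $a,c$.

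We claim that $c\leq d$. Suppose $d<c$. If $a<d$, then $\theta_i$ ranks $d$ below an alternative on each side of it, contrary to single-peakedness. If $c<b$, the same is true of $\theta_i'$ and $c$. Hence $d=a$ and $c=b$, which makes $\theta_i$ indifferent between $a$ and $b$. This contradiction proves the claim. It follows that $l_i<r_i$, since otherwise $d=a<b=c$.

Throughout the box we now have
\[
\alpha_i(p_{-i})\leq\alpha_i(r_{-i})\leq c\leq d\leq\beta_i(l_{-i})\leq\beta_i(p_{-i}),
\]
so $f(p)$ lies weakly between $p_i$ and $c$.

Moreover, $l_i\leq c\leq r_i$. If $l_i>c$, then $c=\min\{l_i,\beta_i(r_{-i})\}$ forces $\beta_i(r_{-i})=c$, and so $b\leq c\leq a$. If $r_i<c$, then $c\leq d=\max\{r_i,\alpha_i(l_{-i})\}$ forces $\alpha_i(l_{-i})\geq c$, and again $b\leq c\leq a$. Both contradict $a<b$.

Ask $i$ whether her peak is below, equal to, or above $c$. At least two answers are possible. A type with peak $c$ obtains her peak. Any other type obtains an outcome between her peak and $c$, while a different answer leads to $c$ or beyond. The question is safe. \qed

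\section{Flows for Unsynchronized Clocks}

We show that the rule $f$ in the proof of Theorem \ref{thm:welfare} is flow-OSP. For each request $e=(j,s)$, take as a record the box
\[
Z_e=f^{-1}(e)=\{\theta:\theta_j=s\text{ and }\theta_k>\tau_k(e)\text{ for all }k\neq j\}.
\]
Each profile at which no request is granted is a record by itself, called a \emph{dispute record}.

\emph{The flows.} Fix an agent $i$, and let $e$ range over the requests of the other agents. Write $Z_e=\{\theta_i:\theta_i>\tau_i(e)\}\times Y_e$. Here $Y_e$ is the set of $\theta_{-i}$ at which $e$ is submitted and precedes every other request in $\theta_{-i}$. The sets $Y_e$ are pairwise disjoint. For $t=1,\ldots,K$, put
\[
P_t=\{t,\ldots,K,\infty\},\qquad R_t=\Theta_{-i}\setminus\bigcup_{e:\,\tau_i(e)<t}Y_e,
\]
and put $P_{K+1}=\{\infty\}$. Each $R_t$ contains $(\infty,\ldots,\infty)$. The non-terminal nodes are $h_1,\ldots,h_K$. Node $h_t$ carries $P_t$ and $R_t$, and its form is $\{\{t\},P_{t+1}\}$. The forest is arranged as follows.

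\begin{itemize}
\item The roots are $h_1$ and the records $Z_e$ with $\tau_i(e)<1$.
\item For $t<K$, the answer $P_{t+1}$ at $h_t$ is followed by $h_{t+1}$ and by the records $Z_e$ with $t<\tau_i(e)<t+1$.
\item The answer $\{\infty\}$ at $h_K$ is followed by the records $Z_e$ with $\tau_i(e)>K$ and by the dispute records with $\theta_i=\infty$.
\item The answer $\{t\}$ at $h_t$ is followed by $Z_{(i,t)}$ and by the dispute records with $\theta_i=t$.
\end{itemize}

The first two items give the partitions required by Definition \ref{def:flow}, by the definition of $R_t$ and because $\tau_i(e)$ is never an integer. For the third, nothing is granted at $(\infty,\theta_{-i})$ exactly when $\theta_{-i}$ lies in no $Y_e$. For the fourth, another agent's request is granted at $(t,\theta_{-i})$ exactly when $\theta_{-i}\notin R_t$. Every record appears once, so the flows form a system for $f$.

\emph{Playability.} Given a plan of agent $i$, let $\theta_i$ be the first $t$ at which it selects $\{t\}$, or $\infty$ if there is none. By the list above, a record is consistent with the plan exactly when its $i$th component contains $\theta_i$. The record containing $\theta$ is thus the only one consistent with all the plans.

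\emph{Obviousness.} Consider the node $h_t$. A finite type who selects the category not containing her type cannot have her true request granted, so she receives her lowest utility, zero. For type $\infty$, the truth leads to a request $e$ with $\tau_i(e)>t$ or to a set $S$ that excludes her. The answer $\{t\}$ leads to $(i,t)$ or to a set $S$ that includes her. She prefers each of the former outcomes to each of the latter. \qed

\section{Flows for Trading Cycles}

We prove that the third condition of Theorem \ref{thm:houses} implies the first.

\subsection*{Composing Rounds}

A \emph{round} on a box $B$ consists of a partition of $B$ into boxes, called cells, and, for each agent $i$, a set $R_i\subseteq B_{-i}$ and a partition $A_i$ of $B_i$.\footnote{With binary forms, the cells make up a subcube partition in the sense of query complexity. Such partitions need not come from decision trees; see Kothari, Racicot-Desloges, and Santha (2015).} For every cell $C$ and agent $i$, one of the following must hold:
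\begin{itemize}
\item $i$ is \emph{consulted} in $C$, meaning that $C_{-i}\subseteq R_i$ and $C_i\in A_i$;
\item $i$ is \emph{not consulted} in $C$, meaning that $C_{-i}\cap R_i=\varnothing$ and $C_i=B_i$.
\end{itemize}

Suppose that we divide $\Theta$ by a round, divide its cells by further rounds, and stop after finitely many steps at boxes on which $f$ is constant. This produces a system for $f$. In the flow of $i$, each box $B$ of the construction is a node carrying $B_i$ and $B_{-i}$. If a round is held on $B$, this node has the one-category form. Its immediate successors are the cells in which $i$ is not consulted and, if $R_i\neq\varnothing$, a \emph{question node} carrying $B_i$ and $R_i$. The question node has the form $A_i$, and its immediate successors are the cells in which $i$ is consulted. The conditions of Definition \ref{def:flow} hold because the cells partition $B$.

This system is playable. Fix a profile of plans and a round on $B$. For each $i$, choose $\theta_i$ in the category that her plan selects at her question node, or arbitrarily in $B_i$ if she has no such node. The passage from $B$ to a cell $C$ agrees with her plan exactly when $\theta_i\in C_i$. So exactly one cell, the one containing $\theta$, agrees with all the plans. Applying this at each successive round gives exactly one consistent record.

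Obviousness needs to be checked only at question nodes.

\subsection*{Choosing the Rounds}

We maintain a box $B$ and a partial assignment $\mu$ such that $\mu\subseteq f(\theta)$ for all $\theta\in B$. Start with $B=\Theta$ and $\mu=\varnothing$, and stop when everybody is assigned. By \eqref{eq:residual}, the remaining houses are allocated on $B$ according to $f^\mu$. By assumption, $f^\mu$ falls under case (A) and has at most three controllers. Below, favorites are taken among the remaining houses, and empty categories and cells are omitted.

\emph{Owner rounds.} Approach the owners one at a time. For the current owner $i$, set $R_i=B_{-i}$, and set $R_j=\varnothing$ for $j\neq i$. Her form has one category for each house she owns, containing the types whose favorite is that house. A further category, declining, contains all her other types. The cells are $a\times B_{-i}$ for $a\in A_i$. If she names a house, she receives it by case (A). We add it to $\mu$ and begin again on the resulting cell. If she declines, we replace $B$ by the resulting cell and approach the next owner.

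A type who names a house receives her favorite remaining house, so \eqref{eq:obvious} holds for her. A type who declines could obtain any house she owns under $f^\mu$ by ranking it first, whatever the others report. By strategy-proofness she receives a house at least as good as each of them. Every other answer yields one of these houses, so \eqref{eq:obvious} holds for her too.

\emph{Trading round.} Suppose that all owners have declined. At each profile in the current box $B$, every controller points to a house of another controller. There is therefore a cycle, and every cycle contains at least two controllers. Distinct cycles are disjoint and there are at most three controllers, so the cycle is unique.

For each possible cycle, including its houses, take as a cell the profiles in $B$ at which its members point as the cycle prescribes. These cells are boxes and partition $B$. For a controller $i$, let $R_i$ be the set of $\theta_{-i}\in B_{-i}$ at which the other controllers form no cycle without her, and let $A_i$ divide her types by the house to which they point. For every other agent, let $R_i=\varnothing$. By uniqueness of the cycle, this is a round in which the consulted agents of a cell are exactly the members of its cycle.

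On $B_i\times R_i$, agent $i$ belongs to the cycle and receives the house to which she points. Her truthful choice is her favorite among all the houses to which she is allowed to point. Hence \eqref{eq:obvious} holds at her question node. In each cell, add the trades of the cycle to $\mu$ and begin again.

Each repetition assigns at least one more agent, so the construction ends with boxes on which $f$ is constant. The resulting system is obvious and playable. \qed

\end{document}
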